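# A Note on When Greedy Entropy Maximization in Graphical Models Beats 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy selection with partial enumeration maximizes a nondecreasing submodular function under a budget to within a factor $1-1/e$. Krause and Guestrin extended this guarantee to marginal gains known up to an absolute error, in order to maximize entropy in discrete graphical models. In this note, we ask how much better these algorithms are on such models. If every variable can be selected, the graph has treewidth at most $w$, and costs differ by a factor of at most $\kappa$, then the worst-case ratio of partial enumeration of depth at least three is $1-1/e+\Theta(1/(\kappa w))$. With absolute errors, the improved guarantee holds with the original error term. For Markov random fields we also construct examples on every given graph. With unit costs, the ratio of plain greedy exceeds $1-1/e$ by at least $\Omega(1/w)$ and at most $O(\log(w+1)/w)$, where $w$ is the treewidth. With arbitrary costs, the ratio of partial enumeration of any fixed depth at least three exceeds $1-1/e$ by $\Theta(1/\ell)$, where $\ell$ is the largest number of leaves of a subtree.

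## 1 Introduction

The joint entropy $H(A)$ of a set $A$ of discrete random variables is a nondecreasing submodular function of $A$. If observing a variable $X$ costs $c(X)$, a natural way to spend a budget $B$ is to keep adding to the current set $A$ the variable

$$\operatorname*{argmax}_X\ H(X\mid A)/c(X). \tag{1.1}$$

For unit costs, this rule achieves a fraction $1-1/e$ of the optimum, by a theorem of Nemhauser et al. [20]. For general costs, Khuller et al. [13] obtained the same factor for coverage functions by restarting the rule from every small set. Sviridenko [23] extended their result to all nondecreasing submodular functions. Krause and Guestrin [15] showed that an absolute error $\varepsilon$ in the marginal gains costs at most $2B\varepsilon/c_{\min}$. Their motivation was entropy in graphical models, where the gains in (1.1) generally have to be estimated.

For general submodular functions, little room is left. Beating $1-1/e$ is NP-hard [7], and restarting from pairs suffices to reach it [9, 17]. The ratio of the cheaper algorithm that compares the greedy set with the best singleton was recently found to be $0.42943\ldots$ [2]. None of these analyses uses the graph of the model.

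Better ratios for greedy are known under other assumptions. These include bounded curvature [4], which Sharma et al. [22] apply to entropy, and bounded covering multiplicity [1]. Neither holds for all tree-structured models, even with unit costs. Khanna and Lucier [12] proved a constant improvement for influence maximization in undirected networks. On the other hand, bounded VC-dimension does not help greedy [1], and recent work on greedy influence maximization in graphs of bounded treewidth relies on the generic guarantee [21].

In this note, we determine which graphs improve the guarantee, and by how much. Let $w$ be the treewidth of the graph, $\ell$ the largest number of leaves of a subtree, and $\kappa$ the ratio of the largest cost to the smallest, taken over all variables of the model. With exact gains and enumeration of fixed depth at least three, the worst-case ratios are as follows.

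| Models | Costs | Algorithm | Worst-case ratio minus $(1-1/e)$ |
|---|---|---|---|
| All Markov random fields, or all Bayesian networks, of treewidth $\le w$ | ratio $\le\kappa$ | partial enumeration | $\Theta(1/(\kappa w))$ |
| Markov random fields on any given graph | unit | greedy | $\Omega(1/w)$ and $O(\log(w+1)/w)$ |
| Markov random fields on any given planar graph | unit | greedy | $\Theta(1/w)$ |
| Markov random fields on any given graph | arbitrary | partial enumeration | $\Theta(1/\ell)$ |

For a Bayesian network, the relevant graph is the skeleton and not the moral graph, so polytrees of any in-degree have $w=1$. For Markov chains with unit costs we also find the exact ratio of greedy, which is $3/4$.

The guarantees rest on one observation. For greedy to be as bad as $1-1/e$, the marginal gains of the optimal elements must all decline together, in very small steps. In a graph with cheap separators, a typical greedy choice instead causes a sizable drop in one small region. Cutting a graph into regions with small boundaries is a standard technique [10], and it has been used to analyze local search for coverage [3]. Our examples embed the classical tight instance for greedy [5, 20] into a given graph. As in the work of Marx [19], multicommodity flows provide the embedding when the treewidth is large.

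All our results concern these particular algorithms. Others can do better on special models; for example, dynamic programming is exact on chains [16].

## 2 Budgeted maximization of local submodular functions

Let $V$ be a finite set and $F:2^V\to\mathbb R$ a nondecreasing submodular function with $F(\emptyset)=0$. We write $F(A\mid A')=F(A\cup A')-F(A')$ and identify elements with singletons. Costs $c(X)>0$ are additive, and $\kappa=c_{\max}/c_{\min}$. A set is *feasible* if it costs at most $B$, and $OPT$ is a feasible set of largest value.

Algorithm 1 is the partial enumeration algorithm analyzed in [15]. As there, it uses estimates $\hat F(X\mid A)$ that are within $\varepsilon\ge0$ of $F(X\mid A)$, and it compares the finished candidates by their true values.

> **Input:** depth $d$, budget $B$
> **Output:** a feasible subset of $V$
>
> **procedure** Greedy($Y$)
> &emsp; $A:=Y$; $W:=V\setminus Y$
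> &emsp; **while** $W\ne\emptyset$ **do**
> &emsp;&emsp; *examine* an $X\in W$ maximizing $\hat F(X\mid A)/c(X)$, and remove it from $W$
> &emsp;&emsp; **if** $c(A)+c(X)\le B$ **then** *accept* $X$ by adding it to $A$
> &emsp; **return** $A$
>
> **return** the best among the feasible sets of size less than $d$ and the sets Greedy($Y$) for feasible $Y$ of size $d$

**Algorithm 1:** Greedy selection with partial enumeration.

Let $\Gamma$ be a graph on $V$ with at least one edge. Let $w\ge1$ be its treewidth, and $\ell\ge2$ the largest number of leaves of a tree contained in $\Gamma$ as a subgraph. For $U\subseteq V$, let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$. We call $F$ *local on* $\Gamma$ if

$$\sum_i F(U_i\mid N(U_i))\le F(V)\qquad\text{for all pairwise disjoint }U_1,\dots,U_p\subseteq V. \tag{2.1}$$

A *Markov random field* on $\Gamma$ is a distribution of finite-valued variables with the global Markov property. A *connected coverage function* has the form $F(A)=\sum_{R:\,R\cap A\ne\emptyset}\omega_R$, where $\omega_R\ge0$ and $R$ ranges over the connected vertex sets of $\Gamma$.

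**Lemma 1.** *The entropy of a Markov random field on $\Gamma$ is local on $\Gamma$, and so is the entropy of a discrete Bayesian network with skeleton $\Gamma$. Every connected coverage function is the entropy of a Markov random field on $\Gamma$.*

*Proof.* In a Markov random field,

$$H(U_i\mid N(U_i))=H(U_i\mid V\setminus U_i)\le H(U_i\mid U_1\cup\dots\cup U_{i-1}),$$

and (2.1) follows by summing. In a Bayesian network, the chain rule in topological order gives $H(U\mid N(U))\le\sum_{X\in U}H(X\mid \mathrm{parents}(X))$. These terms sum to $H(V)$ over all $X\in V$.

For the last claim, take independent variables $\xi_R$ of entropy $\omega_R$, and let each vertex hold a copy of $\xi_R$ for every $R$ that contains it. The entropy function is $F$. Since each $R$ is connected, agreement of the copies can be enforced along edges. The distribution therefore factorizes over the vertices and edges of $\Gamma$. $\square$

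Connected coverage functions include facility location objectives on a network, where the sets $R$ are balls. They also include expected influence under independent cascades, where $R$ is the random set of vertices that reach a given vertex. The next theorem thus applies to these objectives as well.

## 3 A guarantee above 1 − 1/e

Throughout this section, let

$$M=\min\{24\kappa(w+1),\ 700\,\ell\},\qquad \alpha=\frac1{64M}.$$

We have not optimized the constants. Note that $M\ge48$.

**Theorem 2.** *If $F$ is local on $\Gamma$ and $d\ge3$, then Algorithm 1 returns a set of value at least*

$$\left(1-\frac1e+\alpha\right)F(OPT)-\frac{2B\varepsilon}{c_{\min}}.$$

*With unit costs and an integer budget, Greedy($\emptyset$) satisfies the same bound.*

The proof needs four lemmas. The first concerns only the graph. A *division* is a partition $V_1,\dots,V_p$ of $V$, together with boundary sets $Z_i\subseteq V$ such that $N(V_i\setminus Z_i)\subseteq Z_i$. Its *cost* is $\sum_i c(Z_i)$.

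**Lemma 3.** *For every $A\subseteq V$ there is a division of cost at most $c(A)/6$ with $|V_i\cap A|\le M$ for all $i$.*

*Proof.* Suppose first that $M=24\kappa(w+1)$. By duplicating bags, take a rooted tree decomposition of width $w$ in which each node has at most two children, and each vertex has its own *home* leaf whose bag contains it. Mark the homes of the vertices of $A$.

While more than $M$ marks remain, cut off the subtree of a lowest node that has more than $M/2$ remaining marks below it. This subtree has at most $M$ marks, and there are at most $2|A|/M$ cuts.

For each resulting subtree $T_i$, let $V_i$ consist of the vertices whose home is in $T_i$. Let $Z_i$ consist of the vertices that lie in both end bags of some cut edge incident to $T_i$. A vertex outside $Z_i$ that occurs in a bag of $T_i$ occurs only in bags of $T_i$. Hence $N(V_i\setminus Z_i)\subseteq Z_i$. The cost is at most

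$$2(w+1)c_{\max}\cdot\frac{2|A|}M\le\frac{c(A)}6 .$$

Now suppose that $M=700\ell$. We use the fact that a graph with small $\ell$ consists of few paths [14], and include a short proof. It suffices to treat each connected component separately, and isolated vertices need no boundary. So assume that $\Gamma$ is connected.

Every forest in $\Gamma$ extends to a spanning tree, which has at most $\ell$ leaves. The degrees in any forest therefore satisfy $\sum_X\max\{\deg X-2,0\}\le\ell-2$. Applying this to a forest that joins each vertex of $N(S)$ to one neighbor in $S$ gives

$$|N(S)|\le2|S|+\ell-2\qquad\text{for all }S\subseteq V.$$

Take a maximal family of disjoint stars with three leaves. It has at most $\ell-2$ members, so its vertex set $S$ has size at most $4(\ell-2)$. Every vertex of degree at least three lies in $S\cup N(S)$. Let $K$ consist of these vertices together with one arbitrary vertex. Then $|K|\le13\ell$, and $\Gamma-K$ consists of at most $|N(K)|\le27\ell$ paths, attached to $K$ only at their ends.

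On each path, number the vertices of $A$ consecutively, and put the cheapest of the twelve residue classes modulo 12 into a set $Z$. Then $c(Z)\le c(A)/12$, and no two vertices of $Z$ are adjacent. Let $U_i$ be the components of $\Gamma-Z$, and put $Z_i=N(U_i)$. Form the sets $V_i$ by adding each vertex of $Z$ to one adjacent $U_i$.

Vertices of $Z$ have degree at most two, so the cost is at most $2c(Z)\le c(A)/6$. If $U_i$ lies between consecutive vertices of $Z$ on one path, then $|V_i\cap A|\le13$. Otherwise $V_i$ contains at most 24 vertices of $A$ from each path, and $|V_i\cap A|\le13\ell+24\cdot27\ell\le M$. $\square$

We now describe one run of Greedy($Y$). Let $Y\subseteq OPT$, $O=OPT\setminus Y$ and $f(\cdot)=F(\cdot\mid Y)$. If $f(O)=0$, the run returns an optimal set. Otherwise, scale values and costs so that

$$f(O)=1,\qquad B-c(Y)=1.$$

List, in order of examination, the elements $X_1,X_2,\dots$ that are accepted or belong to $O$, and put $G_t=\{X_1,\dots,X_t\}$. If the whole list costs less than 1, then all of $O$ is accepted and the run again returns an optimal set. Otherwise, let $n$ be the first index with $c(G_n)\ge1$. The elements $X_1,\dots,X_{n-1}$ are accepted, and $X_n$ is accepted or belongs to $O$.

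Let $\lambda_t$ be the largest true ratio $f(X\mid G_{t-1})/c(X)$ among the elements not examined before $X_t$. Then $\lambda_1\ge\dots\ge\lambda_n\ge0$. Each element of $O$ examined before $X_t$ lies in $G_{t-1}$, so

$$f(O'\mid G_{t-1})\le\lambda_t\,c(O')\qquad\text{for all }O'\subseteq O. \tag{3.1}$$

Put $a_t=c(X_t)$ for $t<n$ and $a_n=1-c(G_{n-1})$. Define $\Phi=\sum_{t\le n} a_t\lambda_t$. The true ratio of $X_t$ is nonnegative and at least $\lambda_t-2\varepsilon/c_{\min}$. Since $a_t\le c(X_t)$ and $\sum_t a_t=1$,

$$f(G_n)\ge\Phi-2\varepsilon/c_{\min}. \tag{3.2}$$

It is convenient to index the run by the ratio. Let $\mu=\lambda_n$, and for $\lambda\ge\mu$ define

$$G(\lambda)=\{X_t:\lambda_t>\lambda\},\qquad \varphi(\lambda)=\sum_{t:\lambda_t>\lambda}a_t\lambda_t,\qquad s(\lambda)=\min\{\lambda,1\}-1+\varphi(\lambda).$$

Here $G(\lambda)=G_{t-1}$ for the first $t$ with $\lambda_t\le\lambda$. Thus $f(G(\lambda))\le\varphi(\lambda)$, and (3.1) gives $f(O'\mid G(\lambda))\le\lambda c(O')$. In particular,

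$$s(\lambda)\ge\lambda-f(O\mid G(\lambda))\ge0\qquad\text{for }\mu\le\lambda\le1. \tag{3.3}$$

Clearly $s(\lambda)\ge0$ for $\lambda\ge1$ too. The function $s$ is the slack in the usual analysis of greedy, and the next lemma accounts for it exactly.

**Lemma 4.** *We have $\Phi\ge\max\{\mu,\,1-\mu,\,1-1/e\}$. If $0<\mu<1$, then*

$$1-\Phi=\mu\left(\ln\frac1\mu-\sigma\right),\qquad\text{where }\ \sigma=\int_\mu^\infty\frac{s(\lambda)}{\lambda^2}\,d\lambda .$$

*Proof.* Since $\Phi$ is an average of the $\lambda_t$, it is at least $\mu$. Since $s(\mu)\ge0$, also $\Phi\ge\varphi(\mu)\ge1-\mu$. This settles the cases $\mu=0$ and $\mu\ge1$. Otherwise,

$$\sigma=\int_\mu^1\frac{\lambda-1}{\lambda^2}\,d\lambda+\sum_ta_t\lambda_t\left(\frac1\mu-\frac1{\lambda_t}\right)=\left(\ln\frac1\mu+1-\frac1\mu\right)+\left(\frac\Phi\mu-1\right).$$

This is the identity, and it implies $1-\Phi\le\mu\ln(1/\mu)\le1/e$. $\square$

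Fix a division as in Lemma 3 for $A=G_{n-1}$. Its cost is at most $1/6$. Put $O_i=O\cap V_i$. For the next two lemmas, assume $0<\mu<1$, fix $\theta\in(0,1-\mu]$, and let

$$I=\{t:\mu+\theta<\lambda_t\le1\}.$$

Note that $n\notin I$. For $t\in I$ with $X_t\in V_i$, define the *local drop*

$$\delta_t=f(O_i\mid G_{t-1})-f(O_i\mid G_t).$$

We show first that local drops force slack, and then that locality forces local drops.

**Lemma 5.** $\sigma\ge\theta\sum_{t\in I}\delta_t-M\theta^2/2$.

*Proof.* Let $m_i=c(O_i)$, so that $\sum_im_i\le1$. Consider the plane regions

$$E_i=\{(\lambda,y):\ \mu\le\lambda\le1,\ \ f(O_i\mid G(\lambda))\le y\le m_i\lambda\}.$$

By (3.3) and subadditivity, $s(\lambda)\ge\sum_i\big(m_i\lambda-f(O_i\mid G(\lambda))\big)$ on $[\mu,1]$, and every term is nonnegative. As $1/\lambda^2\ge1$ there, $\sigma\ge\sum_i\operatorname{area}(E_i)$.

For each $t\in I$ with $X_t\in V_i$, consider the rectangle

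$$[\lambda_t-\theta,\ \lambda_t)\times\big(f(O_i\mid G_t),\ f(O_i\mid G_{t-1})\big],$$

which has area $\theta\delta_t$. For fixed $i$ these rectangles are disjoint, because their vertical ranges are.

A point $(\lambda,y)$ of the rectangle has $\mu\le\lambda\le1$ and $G(\lambda)\supseteq G_t$, so $y\ge f(O_i\mid G(\lambda))$. It also has $y\le m_i\lambda_t$ by (3.1). The points of the rectangle outside $E_i$ thus lie in the triangle given by $\lambda\ge\lambda_t-\theta$ and $m_i\lambda<y\le m_i\lambda_t$, whose area is $m_i\theta^2/2$.

So each rectangle contributes at least $\theta\delta_t-m_i\theta^2/2$ to the area of $E_i$. There are at most $M$ rectangles for each $i$, and summing proves the lemma. $\square$

**Lemma 6.** *If $F$ is local on $\Gamma$ and $\varphi(1)\le5/6$, then*

$$\sum_{t\in I}\delta_t\ge\frac56-\mu-\theta-2\varphi(1)-F(Y).$$

*Proof.* Let $P=G(1)$ and $Q=G(\mu+\theta)$, so that $Q\setminus P=\{X_t:t\in I\}$. Define

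$$\tau=\sum_if(V_i\mid P)-f(V\mid P).$$

We first bound $\tau$. Write $P=G_{u-1}$, where $\lambda_u\le1$. We have $c(P)\le\varphi(1)\le5/6$, and every boundary vertex costs at most $1/6$. So no boundary vertex is rejected before $X_u$ is examined. At that moment, each boundary vertex is either in $Y\cup P$ or still a candidate, and therefore $f(Z_i\mid P)\le c(Z_i)$.

With $U_i=V_i\setminus Z_i$, monotonicity and submodularity give

$$f(V_i\mid P)\le f(Z_i\mid P)+F(U_i\mid Z_i\cup P\cup Y)\le c(Z_i)+F(U_i\mid N(U_i)).$$

Sum over $i$, apply (2.1), and subtract $f(V\mid P)=F(V)-F(Y)-f(P)$. This yields

$$\tau\le\tfrac16+F(Y)+f(P). \tag{3.4}$$

Next let $A_i=(Q\cup O)\cap V_i$. Submodularity gives $f(V\mid Q\cup O)\le\sum_if(V_i\mid A_i\cup P)$, which rearranges to

$$\sum_if(A_i\mid P)\le f(Q\cup O\mid P)+\tau. \tag{3.5}$$

For $t\in I$ with $X_t\in V_i$, we have

$$\begin{aligned}\delta_t&=f(X_t\mid G_{t-1})-f(X_t\mid O_i\cup G_{t-1})\\&\ge f(X_t\mid G_{t-1})-f\big(X_t\mid O_i\cup P\cup(G_{t-1}\cap V_i)\big).\end{aligned}$$

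The first terms sum to $f(Q\mid P)$. For each $i$, the subtracted terms sum to $f(A_i\mid P)-f(O_i\mid P)$. By (3.5) and subadditivity,

$$\sum_{t\in I}\delta_t\ge f(Q\mid P)-f(Q\cup O\mid P)-\tau+f(O\mid P)=f(O\mid P)-f(O\mid Q)-\tau .$$

Finally, $f(O\mid P)\ge1-f(P)$, $f(O\mid Q)\le\mu+\theta$ and $f(P)\le\varphi(1)$. Together with (3.4), these give the claim. $\square$

*Proof of Theorem 2.* We first show that, in the normalization above,

$$F(Y)\le\tfrac1{50}\quad\Longrightarrow\quad\Phi\ge1-1/e+\alpha. \tag{3.6}$$

Suppose not. Since $\alpha\le1/3072$, we have $1-\Phi>1/e-\alpha>0.3675$. Lemma 4 gives $0.3675<\mu<1$ and $\mu\ln(1/\mu)>0.3675$. The function $x\ln(1/x)$ decreases beyond $1/e$ and is below $0.3673$ at $x=0.39$, so $\mu<0.39$. Lemma 4 also gives $\mu\sigma<\alpha$, so

$$\sigma<2.75\,\alpha<0.001. \tag{3.7}$$

It follows that $\varphi(1)\le0.05$. Otherwise $s(\lambda)\ge\lambda-0.95$ on $[0.95,1]$, which would give $\sigma\ge0.00125$.

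Now take $\theta=0.3/M<0.01$. By Lemma 6,

$$\sum_{t\in I}\delta_t\ge\tfrac56-0.39-0.01-0.1-0.02>0.3 .$$

Lemma 5 then gives $\sigma\ge0.045/M=2.88\,\alpha$. This contradicts (3.7) and proves (3.6).

With unit costs and an integer budget, take $Y=\emptyset$. Then $G_n$ fills the budget exactly and is the output, so (3.2) and (3.6) give the claim.

For Algorithm 1 we choose $Y$ as in [13, 15, 23]. If $|OPT|\le d$, the output is optimal. Otherwise, build $Y$ by taking $d$ times an element of $OPT$ with the largest marginal gain. Every $X\in O$ then has $f(X)\le F(Y)/3$, so at most this much is lost if $X_n$ is rejected. By (3.2) and $B\ge1$, Greedy($Y$) has value at least

$$\tfrac23F(Y)+\Phi-2B\varepsilon/c_{\min},$$

while $F(OPT)=F(Y)+1$. If $F(Y)\le1/50$, the theorem follows from (3.6) and $2/3>1-1/e+\alpha$. Otherwise $F(Y)\ge F(OPT)/51$, and Lemma 4 gives

$$\tfrac23F(Y)+\Phi\ge(1-1/e)F(OPT)+0.034\,F(Y)\ge\left(1-1/e+\tfrac1{1500}\right)F(OPT).\qquad\square$$

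## 4 Limits of the improvement

From now on $\varepsilon=0$. Let $\rho(\Gamma)$ be the infimum of the ratio achieved by Greedy($\emptyset$) with unit costs, over the entropies of all Markov random fields on $\Gamma$, all integer budgets and all ways of breaking ties. Let $\rho_d(\Gamma)$ be the corresponding infimum for Algorithm 1 with depth $d$, over all positive costs and budgets.

**Theorem 7.** *Let $d\ge3$.*

*(a) Let $w\ge1$ be an integer, $\kappa\ge1$, $\eta>0$ and $q=\lfloor\kappa w\rfloor$. There is an entropy maximization instance with costs in $\{1,\kappa\}$ on which Algorithm 1 achieves a ratio of at most*

$$1-\left(1-\frac1q\right)^q+\eta\ \le\ 1-\frac1e+\frac1{eq}+\eta .$$

*Its distribution is both a Markov random field and a Bayesian network on a graph of treewidth at most $w$.*

*(b) Every graph $\Gamma$ of treewidth $w\ge1$ satisfies $\rho(\Gamma)\le1-1/e+O(\log(w+1)/w)$. If $\Gamma$ excludes a fixed minor, the last term is $O(1/w)$, with a constant depending on the minor.*

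*(c) Every graph $\Gamma$ containing a tree with $\ell\ge2$ leaves satisfies $\rho_d(\Gamma)\le1-1/e+(2d+2)/\lfloor\ell/2\rfloor$.*

All three parts use one construction. A *routing of order* $q\ge2$ consists of $2q$ distinct *terminals* $g_1,\dots,g_q,o_1,\dots,o_q$ and, for each pair $(t,j)$, a random connected set $R_{tj}$ that contains $g_t$, $o_j$ and no other terminal. The *load* of a nonterminal $X$ is

$$\operatorname{load}(X)=\frac1q\sum_{t,j}\Pr[X\in R_{tj}].$$

Write $D=\{g_1,\dots,g_q\}$, $O=\{o_1,\dots,o_q\}$ and $r=1-1/q$. Since $r^{q-1}\ge1/e$, we have $1-r^q\le1-1/e+1/(eq)$. For a bonus $b>0$, define

$$F(A)=\sum_{t,j}\frac{r^{t-1}}q\Pr[R_{tj}\cap A\ne\emptyset]+r^q\,|A\cap O|+b\sum_{g_t\in A}r^{t-1}. \tag{4.1}$$

This is a connected coverage function, so by Lemma 1 it is the entropy of a Markov random field.

**Lemma 8 (adapted from [5, 20]).** *We have $F(O)=q$ and $F(D)=(1+b)q(1-r^q)$. Given $D$, each $o_j$ has gain $r^q$ and each nonterminal has gain $0$. If $A$ is a set of terminals containing $g_1,\dots,g_{t-1}$ but not $g_t$, then for every $j$ and every nonterminal $X$,*

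$$F(g_t\mid A)=r^{t-1}\left(1+b-\frac{|A\cap O|}q\right),\qquad F(o_j\mid A)\le r^{t-1},\qquad F(X\mid A)\le r^{t-1}\operatorname{load}(X).$$

*In particular, suppose that terminals cost 1 and each nonterminal costs at least its load. Then $g_t$ is the unique element of largest ratio given $\{g_1,\dots,g_{t-1}\}$.*

*Proof.* A set of terminals meets $R_{uj}$ exactly when it contains $g_u$ or $o_j$. Given $A$, only the terms of the first sum with $u\ge t$ can contribute to a gain, and each has weight at most $r^{t-1}/q$. The formulas now follow from (4.1) and $\sum_{u=t}^qr^{u-1}/q=r^{t-1}-r^q$. For the last claim, note also that $g_u$ with $u>t$ has gain $(1+b)r^{u-1}<(1+b)r^{t-1}$. $\square$

With unit costs we therefore need loads of at most one. A larger constant would not do, since greedy could then prefer a nonterminal. We obtain such routings from two published results.

**(I) Meshes** (Diestel et al. [6]). A graph of treewidth at least $2h-1$ contains an $h$-mesh of order $h$. In particular, it contains a tree $T$ of maximum degree at most three and a set $S$ of $h$ vertices of $T$ with the following property. Any two disjoint subsets of $S$ of equal size $j$ are joined by $j$ disjoint paths with no inner vertex on $T$.

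**(II) Vertex-capacitated flows** (Feige et al. [8], following Leighton and Rao [18]; see also [19]). Let $W$ be a set of $m\ge2$ vertices of a graph. Suppose that every partition $(A,Z,A')$ of the vertices with no edge between $A$ and $A'$ satisfies

$$|Z|\ge\frac{|W\cap(A\cup Z)|\cdot|W\cap(A'\cup Z)|}m .$$

Then the pairs $\{x,y\}\subseteq W$ can be joined by random paths $\pi_{xy}$ such that $\sum_{\{x,y\}}\Pr[X\in\pi_{xy}]\le\gamma m$ for every vertex $X$, where $\gamma=O(\log m)$. If the graph excludes a fixed minor, $\gamma$ can be taken to depend only on that minor.

**Lemma 9.** *Every graph of sufficiently large treewidth $w$ has a routing of order $\Omega(w/\log w)$ with all loads at most one. For graphs excluding a fixed minor, the order is $\Omega(w)$.*

*Proof.* Apply (I) with $h=\lfloor(w+1)/2\rfloor$. Let $\gamma$ be valid in (II) for all $m\le h$, and put

$$L=\lceil2\gamma\rceil,\qquad q=\lfloor h/(8L+2)\rfloor .$$

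Root $T$ at a leaf, and repeatedly cut off a lowest subtree with at least $2L+1$ remaining vertices of $S$. Each such subtree has at most $4L+1$ of them, so we obtain $2q$ disjoint subtrees.

In each subtree, choose $2L+1$ vertices of $S$. Let $z$ be a centroid for them, that is, a vertex whose removal leaves at most $L$ chosen vertices in each component. Discard one chosen vertex, namely $z$ if it was chosen, and call the remaining set $W_z$. The $2q$ centroids are our terminals, labeled arbitrarily. Let $W$ be the union of the sets $W_z$, so that $m=|W|=4qL\le h$.

We check the hypothesis of (II) in the graph with the terminals deleted. Given $(A,Z,A')$, assume by symmetry that $j=|W\cap A|\le|W\cap A'|$. By (I), there are $j$ disjoint paths from $W\cap A$ to $W\cap A'$ with no inner vertex on $T$. They avoid the terminals, and each has an inner vertex in $Z\setminus W$. Thus $|Z|\ge|W\cap(A\cup Z)|$, which implies the hypothesis. So we obtain paths $\pi_{xy}$ that avoid all terminals.

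To sample $R_{tj}$, pick $x\in W_{g_t}$ and $y\in W_{o_j}$ uniformly and independently. Take the union of the tree path from $g_t$ to $x$, the path $\pi_{xy}$, and the tree path from $y$ to $o_j$. This set is connected and contains no other terminal.

A nonterminal lies in at most one of the subtrees. The centroid of that subtree belongs to $q$ pairs, and for each of them the tree path contains the nonterminal with probability at most $1/2$. So the tree paths contribute at most $1/2$ to its load. The paths $\pi_{xy}$ contribute at most

$$\frac1q\cdot\frac{\gamma m}{(2L)^2}=\frac\gamma L\le\frac12 .\qquad\square$$

*Proof of Theorem 7.* (a) The claim is trivial for $q=1$, so let $q\ge2$. Join each of $2q$ terminals of cost 1 to each of $w$ *hubs* of cost $\kappa$. This graph has treewidth at most $w$. Let $R_{tj}$ consist of $g_t$, $o_j$ and a uniformly random hub. Each hub then has load $q/w\le\kappa$. In the distribution from Lemma 1, the hubs are independent, and the terminals are independent given the hubs. So it is also a Bayesian network on this graph.

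Take $J$ independent copies and the budget $B=Jq$. Then $F(OPT)\ge Jq$. Let $A$ be any candidate set of Algorithm 1, and $A_i$ its part in copy $i$.

Consider a copy that the enumerated set does not meet. Once a terminal is rejected, the remaining budget is less than 1 and nothing more is accepted. By Lemma 8, the set $A_i$ is therefore either an initial segment of $g_1,\dots,g_q$ or a superset of $D$. In the first case, each missing $g_t$ would add at least $r^q$. In the second, each extra element adds at most $r^q$. In both cases,

$$F(A_i)\le F(D)+r^q\,(c(A_i)-q).$$

In the other copies, of which there are at most $d$, we have $F(A_i)\le F(D)+qr^q$. There the same bound holds with an extra term $2q$. Summing gives $F(A)\le JF(D)+2dq$, so the ratio is at most $(1+b)(1-r^q)+2d/J$. Now take $b$ small and $J$ large.

(b) For bounded $w$ there is nothing to prove. Otherwise, use the routing of Lemma 9 with unit costs and $B=q$. By Lemma 8, greedy returns $D$. Letting $b\to0$ gives $\rho(\Gamma)\le1-r^q\le1-1/e+1/(eq)$.

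(c) Let $q=\lfloor\ell/2\rfloor$. We may assume $q>2d+2$, since otherwise the bound exceeds one. Take $2q$ leaves of the tree as terminals, and let $R_{tj}$ consist of $g_t$, $o_j$ and all inner vertices of the tree. Give the terminals cost 1 and all other vertices cost $q$. Set $B=q$ and $b=(d+1)/q$.

A feasible set containing a nonterminal is a singleton, and has value at most $F(D)$. Every run therefore starts from $d$ terminals and accepts only terminals. As long as the current set has at most $d$ elements of $O$, Lemma 8 shows that the first missing $g_t$ has a strictly larger gain than every $o_j$. So the run fills its remaining budget with elements of $D$.

Every candidate set thus has value at most $F(D)+d\le q(1-r^q)+2d+1$, while $F(OPT)\ge q$. $\square$

The examples work for every way of breaking ties. They also do not depend on deterministic relations between the variables. Adding a sufficiently small constant to every factor gives a strictly positive Markov random field with almost the same entropies, and every run on it is a possible run on the original.

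Theorems 2 and 7 together give the table in the introduction, and the following characterization.

**Corollary 10.** *Fix $d\ge3$ and a class of graphs, each with at least one edge. The infimum of $\rho$ over the class exceeds $1-1/e$ if and only if the class has bounded treewidth. The infimum of $\rho_d$ exceeds $1-1/e$ if and only if $\ell$ is bounded on the class.*

## 5 The exact ratio for Markov chains

The constant in Theorem 2 is small, but the true improvement can be substantial. Greedy is known to have ratio $3/4$ for covering points by halfplanes [1] or by intervals [11]. We show that the same constant holds for the entropy of a Markov chain. The idea of splitting the run into two halves is taken from [1].

**Theorem 11.** *If $\Gamma$ is a path with at least three vertices, then $\rho(\Gamma)=3/4$.*

*Proof.* Let the budget be $k\le|V|$, and assume $|OPT|=k$. Continue greedy beyond the budget, and let $G_t$ be its first $t$ choices, with $G_t=V$ for $t\ge|V|$. The sequence $F_t=F(G_t)$ is concave.

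Fix $a\ge0$. Starting from $O_k=OPT$, we delete one element at a time. Given $O_j$, let $t=\lceil j/2\rceil-1$. The *window* of an element of $O_j$ is the part of the path strictly between the preceding and the following element of $O_j$. It extends to the end of the path if there is no such element.

Each vertex lies in at most two windows, and $j>2t$. So some $X\in O_j$ has a window that avoids $G_{a+t}\setminus G_a$. Put $O_{j-1}=O_j\setminus X$. By the Markov property and the greedy rule,

$$F(X\mid O_{j-1}\cup G_a)=F(X\mid O_{j-1}\cup G_{a+t})\le F_{a+t+1}-F_{a+t}.$$

Write $u=\lfloor k/2\rfloor$ and $v=\lceil k/2\rceil$. Summing over $j$ gives

$$F(OPT)\le F_{a+u}+F_{a+v}-F_a .$$

Adding this inequality for $a=0$, $a=u$ and $a=v$, and using concavity, we get

$$3F(OPT)\le F_{2u}+2F_k+F_{2v}\le4F_k .$$

For the example, take consecutive vertices $o,g,o'$. Give weight 1 to each of the connected sets $\{o\}$, $\{o,g\}$, $\{g,o'\}$ and $\{o'\}$, and a small weight $b>0$ to $\{g\}$. With $k=2$, greedy picks $g$ first and reaches $3+b$, while $F(\{o,o'\})=4$. $\square$

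## 6 Conclusions

We showed how far the factor $1-1/e$ for greedy entropy maximization can be improved using the graph of the model. Over models of treewidth at most $w$ with cost ratio at most $\kappa$, the improvement for partial enumeration is of order exactly $1/(\kappa w)$. For Markov random fields on a given graph, it is governed by the treewidth when costs are equal, and by the number of leaves of a subtree when costs are arbitrary.

Two questions remain open. We do not know whether the logarithm in Theorem 7(b) is needed for general graphs. We also do not know the exact ratio for trees or polytrees with unit costs.
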